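# Deep Convolutional Networks and the Image Manifold Problem: A Sharp Depth Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how deep a convolutional network must be for gradient descent to learn deformation-invariant classification from few examples. The task is the convolutional counterpart of the multiple manifold problem: separate two classes of $M\times M$ images, each consisting of deformations of size $\varepsilon$ of an arbitrary template. For networks with $K$ blocks, there is a threshold at $\varepsilon=M^{-1/K}$, up to logarithmic factors. Below it, a randomly initialized ReLU network trained on one example per class labels every image of both classes correctly. Above it, every $K$-block network needs polynomially many examples, whatever its width, nonlinearities and training time. This gives a depth hierarchy for trained networks that separates $K$ from $K+1$ for every $K$. For deformations of inverse polylogarithmic size, we show that a network of logarithmic depth still learns from two examples, while every kernel has a nearly exponentially small margin. The depth lower bound rests on exact symmetries of training that persist when all layers learn features.

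## 1 Introduction

The deformations of one image form a highly structured set, and convolutional networks learn to recognize such sets far more efficiently than their size would suggest. Depth is commonly credited for this. To justify that belief, one needs a model problem in which a trained network succeeds at a depth set by the geometry of the data, and provably fails at every smaller depth.

Buchanan, Gilboa and Wright (2021) introduced the multiple manifold problem and proposed that depth acts as a fitting resource. They and Wang et al. (2021) proved that sufficiently deep and wide fully-connected networks learn to separate smooth curves. Two questions remain.

First, these theorems do not show that depth is needed. The tangent kernels of deep and shallow fully-connected ReLU networks in fact define essentially the same function space (Bietti & Bach, 2021; Chen & Xu, 2021). Second, the manifolds that motivated the problem are generated by deforming images, and are not differentiable (Wakin et al., 2005). Buchanan et al. asked for guarantees for such data with convolutional networks.

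We answer both questions in the convolutional setting. A *block* is a convolution or pooling layer of any dyadic window size, followed by an arbitrary local module that at most doubles the receptive field.

**Theorem 1 (informal).** *Fix $K$, and consider two separated classes of $M\times M$ images with deformation size $\varepsilon$. If $\varepsilon\le M^{-1/K}/\mathrm{polylog}(M)$, gradient descent on a random $K$-block ReLU network of polynomial width separates the classes perfectly from one example of each. If $\varepsilon\gg M^{-1/K}$, every $K$-block network needs $\Omega\big((\varepsilon M^{1/K})^{1/2}\big)$ examples on some such problem.*

Each block therefore covers a range of scales of ratio $1/\varepsilon$, and no amount of width extends that range. Our contributions are the following.

- *A depth hierarchy for trained networks.* For every $K$, one more block lowers the sample complexity of a natural family of problems from a power of $M$ to two. The lower bound is unconditional and makes no lazy training assumption.
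- *Generalization on image manifolds.* The positive result covers templates with edges and infinite-dimensional families of deformations. It assumes no certificate, curvature bound or density.
- *A separation from all kernels.* When $\varepsilon=1/\mathrm{polylog}(M)$, a trained network of logarithmic depth succeeds, whereas any fixed feature map needs a readout of norm $\exp(M^{c/\log\log M})$.

### 1.1 Related Work

**Depth separation.** Eldan & Shamir (2016) and Telgarsky (2016) separate depths by approximation power, without training guarantees. Safran & Lee (2022), Ren et al. (2023) and Nichani et al. (2023) separate trained three-layer networks from two-layer networks. Size lower bounds at larger constant depths face complexity-theoretic barriers (Vardi & Shamir, 2020), which a bound on samples avoids. We know of no earlier separation of every two consecutive depths for trained networks of unrestricted width.

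**Lower bounds from symmetry.** Ng (2004), Li et al. (2021) and Abbe & Boix-Adserà (2022) derive lower bounds from the orthogonal equivariance of training. We use the same principle. The new difficulty is that our symmetry acts on a hidden layer with shared weights, whose inputs are themselves being learned.

**Deformations and convolutional networks.** Mallat (2012) and Bietti & Mairal (2019) prove that convolutional representations are stable to deformations, which alone does not keep different classes apart. Langer & Schmidt-Hieber (2022) study empirical risk minimization for shifted and rescaled templates. Buchanan et al. (2022) build invariant networks by unrolling registration algorithms.

**Metric embeddings.** The recursion over scales in our positive result adapts the embedding of edit distance by Ostrovsky & Rabani (2007). Our kernel lower bound uses the Fourier method of Khot & Naor (2006). Its tree of words with prime periods is modeled on the constructions behind the sharp distortion bound for edit distance (OpenAI, 2026), and we claim no novelty for that idea.

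## 2 Problem Formulation and Main Results

### 2.1 Data Model and Network Definitions

Let $M$ be a power of two, $\lambda=\log M$ and $\Omega=(\mathbb Z/M)^2$. An image is a map $x:\Omega\to[0,1]$, and $\mathbb E_u$ denotes the average over $\Omega$. We compare images by the registration energy
$$
d(x,y)=\min_{\tau:\Omega\to\mathbb Z^2}\Big\{\mathbb E_u|x(u)-y(u+\tau(u))|^2+\mathrm{TV}(\tau)\Big\},\qquad 
\mathrm{TV}(\tau)=\sum_{i=1}^2\mathbb E_u|\tau(u+e_i)-\tau(u)|_1 .
$$
An *$(\varepsilon,\Delta)$-instance* is a pair of nonempty sets of images $\mathcal M_\pm$ such that $d(x,y)\le\varepsilon$ whenever $x,y$ lie in the same class, and $d(x,y)\ge\Delta$ whenever they lie in different classes. The target is $f_\star=\pm1$ on $\mathcal M_\pm$.

For example, let $X$ be a piecewise constant template on $(\mathbb R/M)^2$ whose edges have a unit neighborhood of relative area at most $\varepsilon\le1/2$. Consider the images $u\mapsto X(\phi(u))$, over all $\phi$ with $\phi-\mathrm{id}$ periodic and $\varepsilon$-Lipschitz. This class has diameter $O(\varepsilon)$, as one sees by rounding $\phi_2^{-1}\circ\phi_1-\mathrm{id}$ after adding a uniform random offset. It contains all translations, and allows parts of the image to move by order $\varepsilon M$ pixels relative to each other.

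**Networks.** A $K$-block network starts from pointwise features $z^0(u)=F_0(x(u))$ and sets $R_0=1$. Block $j$ has a window $r_j\le M$ and a dilation $g_j\le\min\{r_j,R_{j-1}\}$, both powers of two. Put $V_j=\{0,g_j,\dots,r_j-g_j\}^2$. The block has two parts.

1. A *mixing layer* acts at each $u$ on the patch $(z^{j-1}(u+v))_{v\in V_j}$. A convolution multiplies the patch by a matrix initialized with i.i.d. centered Gaussian entries, independent of all other parameters. A pooling layer applies any function of the multiset of vectors in the patch.
2. A *local module* computes $z^j(u)$ from the mixed features on $u+[0,R_{j-1}+r_j)^2$. It is an arbitrary parametrized function, the same for all $u$, with arbitrary initialization.

Then $z^j(u)$ depends only on the pixels in $u+[0,R_j)^2$, where $R_j=2(R_{j-1}+r_j)$. The last mixing layer is global: $r_K=M$. The output is $z^K(0)$, and the prediction $f_\theta(x)$ is its first coordinate.

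Widths are unrestricted, and dilations represent strides. A module may contain small filters, normalization, attention, residual connections and any number of pointwise layers. Fully-connected networks have $K=1$.

**Training.** We iterate $\theta_{k+1}=\theta_k-\mu_k\widetilde\nabla\mathcal L_k(\theta_k)$. Here $\mu_k$ are step sizes, and $\mathcal L_k$ is any differentiable function of the outputs on the training images. The formal gradient $\widetilde\nabla$ is computed by backpropagation. Each layer and module has an assigned Jacobian that depends only on its parameters and on the entries it reads.

### 2.2 A Network That Attains the Threshold

Let $\sigma(t)=\max\{t-b,0\}$ with $b=\sqrt{40\lambda}$. For a matrix $W$ with $n$ rows, define the normalized ReLU layer $\psi_W(z)=\sigma(Wz)/\|\sigma(Wz)\|_2$, with $0/0=0$. Set $\gamma=\lambda^{-2}$ and
$$
r_j=2^{\lceil (j/K)\log_2M\rceil},\qquad w_0=1,\qquad w_j=\lceil\gamma r_j\rceil\ \ (0<j<K),\qquad w_K=M .
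$$
Let $\Phi_0(u)$ be the unit vector in the direction of $(x(u),1-x(u))$. Block $j$ computes
$$
\begin{aligned}
P_j(u)&=r_j^{-1}\big(\Phi_{j-1}(u+v)\big)_{v\in[0,r_j)^2},\\
\Psi_j(u)&=\psi_{W^{3j}}\circ\psi_{W^{3j-1}}\circ\psi_{W^{3j-2}}(P_j(u)),\\
\Phi_j(u)&=\Big(w_j^{-2}\sum_{a\in[0,w_j)^2}\Psi_j(u+a)^2\Big)^{1/2},
\end{aligned}\tag{2.1}
$$
where the last line is taken channel by channel. This is one convolution, two $1\times1$ convolutions and $\ell^2$ pooling. The vector $\Phi_K$ does not depend on $u$, and the output is $f_\theta(x)=\langle\omega,\Phi_K[x]\rangle$. The matrices $W^\ell$ start with i.i.d. $\mathcal N(0,1)$ entries, and $\omega$ starts at zero.

### 2.3 Main Results

Throughout, $M$ exceeds a large absolute constant.

**Theorem 1.**

*(i) Let $K\le\sqrt\lambda$ and $n\ge M^{100K}$. With probability at least $1-e^{-M}$ over the initialization of (2.1), the following holds for every $(\varepsilon,\Delta)$-instance with*
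$$\varepsilon\le M^{-1/K}\lambda^{-9K},\qquad \Delta\ge1/\lambda,$$
*and every choice of $x_\pm\in\mathcal M_\pm$. Gradient descent on all weights, with step size $1$ and loss $\frac12\sum_\pm(f_\theta(x_\pm)\mp1)^2$, satisfies*
$$\sup_{x\in\mathcal M_+\cup\mathcal M_-}|f_{\theta_k}(x)-f_\star(x)|\le5/\lambda\qquad\text{for all }k\ge1.$$

*(ii) Let $K\ge1$ and $2^{20}M^{-1/K}\le\varepsilon\le1$. For every $K$-block network there is a finite $(\varepsilon,2^{-9})$-instance with the following property. For every training set of*
$$N\le2^{-5}\big(\varepsilon M^{1/K}\big)^{1/2}$$
*of its images, all losses and step sizes, and every $k$, the expected fraction of the instance misclassified by $f_{\theta_k}$ is at least $1/4$. Each class consists of smooth $\varepsilon$-Lipschitz shears of one template.*

Three consequences follow directly.

1. *Exact depth.* Let $\varepsilon=M^{-a}$ and $\Delta=2^{-9}$, where $0<a<1$ is fixed and $1/a$ is not an integer. The least number of blocks with which every instance can be learned from $M^{o(1)}$ examples is exactly $\lceil1/a\rceil$.
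2. *Hierarchy.* For fixed $K$ and $\varepsilon=M^{-1/(K+1)}\lambda^{-9(K+1)}$, two examples suffice with $K+1$ blocks. With $K$ blocks, $M^{1/(2K(K+1))-o(1)}$ examples are necessary.
3. *Logarithmic depth.* Learning every instance from $N$ examples requires $K\ge\log M/\log(2^{20}N^2/\varepsilon)$. For constant $N$ and $\varepsilon$, this is $\Omega(\log M)$.

The network in part (i) trains in the kernel regime. Much larger deformations can be learned by leaving that regime.

**Theorem 2.**

*(i) There is a network with $\log_2M+O(1)$ blocks and $4M^2$ Gaussian-initialized weights for which the following holds with probability at least $1-e^{-M}$. For every $(\varepsilon,\Delta)$-instance with $\Delta\ge1/\lambda$ and $\varepsilon\le\Delta/(16\log_2M)$, one gradient step on one example per class gives $f_\star f_{\theta_1}\ge\Delta/20$ on both classes.*

*(ii) For every map $\Phi$ from images to the unit ball of a Hilbert space, there is a $(\lambda^{-3},1/2000)$-instance on which $f_\star\cdot(\langle\omega,\Phi\rangle+\beta)\ge1/2$ forces*
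$$\|\omega\|\ge\exp\big(M^{c/\log\log M}\big).$$
*The constant $c>0$ is absolute.*

Part (ii) applies to scattering transforms and to the normalized tangent kernel (Jacot et al., 2018) of any architecture. Its instances satisfy the hypotheses of part (i).

## 3 Key Proof Elements

### 3.1 Necessity: A Symmetry at a Skipped Scale

With $K$ blocks, some mixing layer has a window about $M^{1/K}$ times larger than the receptive field of its input. We draw images from dots spaced so widely that each input feature of this layer sees at most one dot. Its input is then an affine function of the dot pattern, whatever the earlier layers have learned.

The two classes carry a periodic word and its reversal, which have the same Fourier magnitudes. Different small shears move these words to disjoint sets of frequencies. For a shear absent from the training set, we can therefore change phases at its frequencies without affecting any training image. This change is an orthogonal map of the filters, so it preserves the initialization and commutes with training. It also turns the positive test image into the negative one.

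### 3.2 Sufficiency: Feature Agreement Yields a Registration

Across a window of size $r_j$, a deformation changes displacements by about $\varepsilon r_j$. The preceding pooling layer absorbs this change when $\varepsilon r_j\ll w_{j-1}$, which permits a scale ratio of nearly $1/\varepsilon$ per block.

The layers $\psi_W$ make dissimilar patches almost orthogonal. So if two pooled features agree, some pair of patches in their windows must agree. Following these matches down through the scales produces a displacement field of small energy. Separated images must therefore have almost orthogonal features.

## 4 Discussion

**Scope of the lower bound.** The proof uses periodic boundaries, dyadic windows in the mixing layers, and the absence of skip connections around those layers. The hard instance depends on the architecture. The argument is unchanged by momentum, weight decay, minibatches and augmentation by translations. It does not cover coordinatewise adaptive optimizers or augmentation by deformations. We do not claim that the exponent $1/2$ is optimal.

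**Growing depth.** Theorem 1 determines $\log(1/\varepsilon)$ at the threshold up to a factor $1+o(1)$ whenever $K=o(\sqrt{\lambda/\log\lambda})$. At $\varepsilon=\lambda^{-3}$, Theorems 1 and 2 determine the necessary depth up to a factor $O(\log\log M)$. The sharp threshold between these ranges remains open.

**Feature learning.** The network in Theorem 2 learns its first layer and has fixed wiring above it. It would be valuable to prove the same guarantee with Gaussian filters throughout. We have not tried to optimize the width in Theorem 1.

## Appendices: Summary of Contents

Appendix A proves Theorem 1(ii), Appendix B proves Theorem 1(i), and Appendix C proves Theorem 2. Auxiliary notation is local to each appendix. We write $\mathrm e(t)=e^{2\pi it}$.

## A Necessity of Depth

### A.1 The Hard Instance

Let $\Gamma=\max\{1,\max_jr_j/R_{j-1}\}$. Then $R_j\le4\Gamma R_{j-1}$, so $M=r_K\le(4\Gamma)^K$. Hence $\Gamma\ge M^{1/K}/4>1$. Fix a block $j$ attaining $\Gamma$, and write $r=r_j$, $R=R_{j-1}$ and $V=V_j$.

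Let $a$ be the power of two in $[2R,4R)$, and put $\Pi=r/a\ge M^{1/K}/16$. The dilation $g_j$ divides $a$. Let $Q$ be the largest power of two with $Q^2\le\varepsilon\Pi/4$, and put $T=\Pi/Q\ge4Q$. Then
$$Q\ge\tfrac1{16}(\varepsilon M^{1/K})^{1/2}\ge\max\{64,2N\}.$$

A pattern $b:(\mathbb Z/\Pi)^2\to\{0,1\}$ defines an $r$-periodic image $x_b$. It equals $b(z)$ on the *dot* $az+[0,a/2)^2$ and vanishes off the dots. A square of side $R$ meets at most one dot.

Consider the cyclic word
$$A_+=1001111101100000$$
and its reversal $A_-(i)=A_+(-1-i)$. Each has eight ones and satisfies $A_\pm(i+8)=1-A_\pm(i)$. They are not cyclic shifts of each other, because the isolated one is followed by two zeros in $A_+$ and by five in $A_-$.

For $s\in\mathbb Z/Q$ put $\alpha_\pm(s)=A_\pm(\lfloor16s/Q\rfloor)$, so that $\alpha_-(s)=\alpha_+(-1-s)$. Let $\chi(z_2)$ be the indicator that $z_2\bmod T<T/2$. For $m\in\mathbb Z/Q$ define
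$$b_m^\pm(z)=\chi(z_2)\,\alpha_\pm\big(z_1+m\lfloor z_2/T\rfloor\big).$$
Let $x_m^\pm$ be the corresponding images, and let $\mathcal M_\pm=\{x_m^\pm:m\in\mathbb Z/Q\}$. Each image alternates between occupied and blank horizontal strips of height $Ta/2$.

**Lemma A.1.** *This is an $(\varepsilon,2^{-9})$-instance, and $x_m^\pm$ is a smooth $\varepsilon$-Lipschitz shear of $x_0^\pm$.*

*Proof.* The field
$$\tau(u)=a\big((m-m')\lfloor u_2/(Ta)\rfloor\bmod Q\big)e_1$$
matches $x_m^\pm$ to $x_{m'}^\pm$ exactly, and $\mathrm{TV}(\tau)\le Q/T\le\varepsilon/4$. Its jumps have size at most $Qa$. They can be smoothed across the blank strips with slope at most $4Q/T\le\varepsilon$.

Now let $x,y$ belong to opposite classes, with words $A,A'$, and let $\tau$ be any field. Put $\ell=Qa/16$, the length in pixels of one letter, and note that $a$ divides $\ell/4$. A quarter of all pixel rows pass through the dots of occupied strips. Cut these rows into segments of 16 letters of $x$. We claim that on each segment, the number of mismatched pixels plus the variation of $\tau$ is at least $\ell/8$.

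Suppose the variation is less than $\ell/8$. The image of the segment then meets at most one occupied strip of $y$. So on this image $y(v)\le A'(\lfloor(v_1+s)/\ell\rfloor)$ for a fixed $s$.

For some fixed $h$, the first and third quarters of letter $i$ are mapped horizontally into $h+i\ell+[0,3\ell/8)$ and $h+i\ell+[\ell/2,7\ell/8)$. These intervals are disjoint modulo $\ell$, so one of them contains no boundary between letters of $y$. That quarter of letter $i$ is therefore mapped into letter $i+i_0$ of $y$, with $i_0$ independent of $i$.

The words $A$ and $A'(\cdot+i_0)$ are different and have equally many ones. Hence $A(i)=1$ and $A'(i+i_0)=0$ for some $i$. All $\ell/8$ lit pixels in the chosen quarter of this letter are mismatched, which proves the claim.

There are $M^2/(64\ell)$ disjoint segments, so $d(x,y)\ge1/512$. ∎

### A.2 The Symmetry

Call $G[x]:\Omega\to\mathbb R^{n'}$ *local* if $G[x](u)$ is a fixed function of the pixels in $u+[0,R)^2$. Here $n'$ is the number of channels of $z^{j-1}$. Write $P^G_u[b]=(G[x_b](u+v))_{v\in V}$.

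**Lemma A.2.** *For each $m$ there is an orthogonal matrix $U_m$ such that, for every local $G$, every $u$ and every $m'\ne m$,*
$$U_mP^G_u[b_m^+]=P^G_u[b_m^-],\qquad U_mP^G_u[b_{m'}^\pm]=P^G_u[b_{m'}^\pm].$$

*Proof.* Each entry of the patch depends on at most one bit of $b$. Therefore $P^G_u[b]=P^G_u[0]+\Lambda b$ for a linear map $\Lambda$, which we extend to complex patterns.

Identify $V$ with $(g_j\mathbb Z/r\mathbb Z)^2$. Let $S_1,S_2$ be the cyclic shifts of patches by $ae_1$ and $Tae_2$. They are commuting orthogonal matrices that do not depend on $G$ or $u$. They fix $P^G_u[0]$. Since the images are $r$-periodic, $\Lambda$ intertwines them with the shifts of patterns by $e_1$ and $Te_2$.

The identity $\alpha_\pm(s+Q/2)=1-\alpha_\pm(s)$ shows that the only nonzero frequencies of $\alpha_\pm-\frac12$ are odd. Thus
$$
b_m^\pm=\tfrac12\chi+\sum_{\kappa\text{ odd}}\hat\alpha_\pm(\kappa)\,h_{\kappa,m},\qquad 
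h_{\kappa,m}(z)=\chi(z_2)\,\mathrm e\big(\kappa(z_1+m\lfloor z_2/T\rfloor)/Q\big).
$$
Reversal gives $|\hat\alpha_-(\kappa)|=|\hat\alpha_+(\kappa)|$. The vector $\Lambda\chi$ is fixed by $S_1$ and $S_2$. The vector $\Lambda h_{\kappa,m}$ lies in their joint eigenspace $E_{\kappa,m}$ with eigenvalues $\mathrm e(\kappa/Q)$ and $\mathrm e(\kappa m/Q)$. Odd $\kappa$ are invertible modulo $Q$, so these eigenspaces are mutually orthogonal for distinct pairs $(\kappa,m)$.

For each odd $\kappa$, let $U_m$ multiply $E_{\kappa,m}$ by $\hat\alpha_-(\kappa)/\hat\alpha_+(\kappa)$, with $0/0=1$. Let it be the identity on all other joint eigenspaces. Then $U_m$ is unitary. It is real because the multipliers at $\kappa$ and $-\kappa$ are conjugate. Both identities follow from the expansion of $b_m^\pm$. ∎

### A.3 Proof of Theorem 1(ii)

Suppose first that the mixing layer of block $j$ is a pooling layer. Split $V$ into residue classes modulo $a$. Within a class, either no receptive field meets a dot, or the receptive fields meet each of the $\Pi^2$ dots of one period once, in the same relative position. The multiset of features therefore depends only on the number of ones in $b$, which is $\Pi^2/4$ for all our patterns. All $2Q$ images have the same output, and at least half are misclassified.

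Suppose now that the layer is a convolution with matrix $W$. Take any $m$ such that neither $x_m^+$ nor $x_m^-$ is in the training set. Let $\iota$ replace $W$ by $WU_m$ and leave the other parameters unchanged. For all parameter values, $z^{j-1}$ is local. Lemma A.2 therefore gives
$$f_{\iota\theta}(x_m^+)=f_\theta(x_m^-).\tag{A.1}$$

We check that $\iota$ commutes with a gradient step. On a training image, every input patch $P_u$ of this layer is fixed by $U_m$. So $\theta$ and $\iota\theta$ give the same forward pass, and the same backward signals $\delta_u$ at the output of this layer. There are three kinds of parameters.

- Later parameters have the same gradient at $\theta$ and $\iota\theta$.
- The gradient in $W$ is $\sum_u\delta_uP_u^\top$ at both points, and it is unchanged by right multiplication by $U_m$.
- The gradient in an earlier scalar parameter is $\sum_u\delta_u^\top W\,\widetilde\partial P_u$. The formal derivative $\widetilde\partial z^{j-1}$ is also local, so $U_m\widetilde\partial P_u=\widetilde\partial P_u$ by Lemma A.2. This gradient is again the same at both points.

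Hence training from $\iota\theta_0$ produces $\iota\theta_k$. Gaussian invariance gives $\iota\theta_0\overset d=\theta_0$, and so $\iota\theta_k\overset d=\theta_k$. By (A.1), $f_{\theta_k}(x_m^+)$ and $f_{\theta_k}(x_m^-)$ have the same law. The expected number of errors on this pair is at least one. At least $Q-N\ge Q/2$ values of $m$ qualify, which proves the claim. ∎

## B Sufficiency of Depth

For nonnegative unit vectors write $D(z,z')=1-\langle z,z'\rangle=\frac12\|z-z'\|_2^2\in[0,1]$. The direction of $(x,1-x)$ turns at a speed between $1$ and $2$. Hence
$$\tfrac13|x(u)-y(v)|^2\le D(\Phi_0[x](u),\Phi_0[y](v))\le2|x(u)-y(v)|^2.\tag{B.1}$$
Put $s=M^{1/K}\ge e^{\sqrt\lambda}$. The definitions give
$$r_{j-1}/r_j\le\gamma/2,\qquad w_j\le2\gamma r_j\ \ (0<j<K),\qquad (r_j+w_j)/w_{j-1}\le4s/\gamma .$$

### B.1 Concentration at Initialization

Let $g,g'$ be standard Gaussians with correlation $c\in[0,1]$. Put $q=\mathbb E\sigma(g)^2$ and $\varphi(c)=\mathbb E[\sigma(g)\sigma(g')]/q$.

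**Lemma B.1.** *We have $q\ge M^{-21}$. The function $\varphi$ is $\Lambda$-Lipschitz with $\Lambda=560\lambda$, and $\varphi(1-t)\le e^{-10\lambda t}$.*

*Proof.* Let $\rho$ be the Gaussian density at $b$, and let $p=\mathbb P(g>b)$. Then $p\le\min\{\rho/b,e^{-b^2/2}\}$. Integrating over $[b,b+1/b]$ gives $q\ge\rho/(14b^3)\ge M^{-21}$.

By the Hermite expansion, $\varphi$ is a power series with nonnegative coefficients. Its derivative is therefore at most $\varphi'(1)=p/q\le14b^2=\Lambda$.

Gaussian hypercontractivity states that $\mathbb E[h(g)h(g')]\le\|h\|_{L^{1+c}}^2$ (O'Donnell, 2014, Chapter 11). Hölder's inequality on $\{g>b\}$ then gives $\varphi(c)\le p^{(1-c)/(1+c)}\le e^{-b^2(1-c)/4}$. ∎

Let $Z_\ell$ be the set of inputs to $\psi_{W^\ell}$ at initialization, over all images and positions.

**Lemma B.2.** *With probability at least $1-e^{-M}$, for all $\ell\le3K$ and $z,z'\in Z_\ell$,*
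$$\|W^\ell\|\le3M\sqrt n,\qquad\|\sigma(W^\ell z)\|_2\ge\sqrt nM^{-11},\qquad|\langle\psi_{W^\ell}(z),\psi_{W^\ell}(z')\rangle-\varphi(\langle z,z'\rangle)|\le M^{-5}.$$

*Proof.* We use induction on $\ell$ and condition on the earlier layers. Their outputs are nonnegative unit vectors, and patch extraction and pooling preserve this property. We have
$$\Big\|\frac v{\|v\|_2}-\frac{v'}{\|v'\|_2}\Big\|_2\le\frac{2\|v-v'\|_2}{\|v\|_2},\tag{B.2}$$
so each earlier layer is $M^{13}$-Lipschitz on its inputs. Patch extraction and pooling are $1$-Lipschitz for the norm $\max_u\|\cdot\|_2$. A grid in $[0,1]^\Omega$ therefore yields an $M^{-40}$-net of $Z_\ell$ with $\exp(O(KM^2\lambda))$ points, independent of $W=W^\ell$.

The matrix $W$ has at most $nM^2$ columns, so $\|W\|\le3M\sqrt n$ except with probability $e^{-n/2}$. For fixed $z,z'$, the quantity $n^{-1}\langle\sigma(Wz),\sigma(Wz')\rangle$ is an average of independent variables with bounded subexponential norm. By Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1), it is within $M^{-28}$ of $q\varphi(\langle z,z'\rangle)$ except with probability $2\exp(-cnM^{-56})$.

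Take a union bound over pairs in the net. The empirical quantity is $9M^2$-Lipschitz in each argument, so the error is at most $2M^{-28}\le2qM^{-7}$ on all of $Z_\ell\times Z_\ell$. The remaining two claims follow by taking $z=z'$ and by normalizing. The failure probabilities sum to less than $e^{-M}$. ∎

We work on this event from now on. Let $P,P'$ be patches entering the same block, from any images and positions, and let $\Psi,\Psi'$ be the corresponding outputs. Applying Lemmas B.1 and B.2 three times gives
$$D(\Psi,\Psi')\le\Lambda^3\big(D(P,P')+M^{-5}\big),\tag{B.3}$$
$$D(P,P')\ge\gamma\ \Longrightarrow\ \langle\Psi,\Psi'\rangle\le2M^{-5}.\tag{B.4}$$
For (B.4), the value of $D$ is at least $1/\lambda$ after the first layer and at least $1/2$ after the second.

### B.2 Stability and Registration

Suppose $\Phi,\Phi'$ are obtained by pooling $(\Psi_a)$ and $(\Psi_a')$ over windows of side $w$. In each channel, apply the Cauchy–Schwarz inequality and $\|\cdot\|_2\le\|\cdot\|_1$. Summing over channels gives
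$$w^{-2}\sum_a\langle\Psi_a,\Psi_a'\rangle\le\langle\Phi,\Phi'\rangle\le w^2\max_{a,a'}\langle\Psi_a,\Psi'_{a'}\rangle.\tag{B.5}$$
The lower bound holds for any pairing of the two windows. Pairing their common positions gives
$$D(\Phi_j[y](u),\Phi_j[y](u+h))\le|h|_1/w_j,\tag{B.6}$$
which also holds trivially for $j=0$.

**Lemma B.3.** *If $d(x,y)\le\varepsilon\le s^{-1}\lambda^{-9K}$, then $\|\Phi_K[x]-\Phi_K[y]\|_2\le2/\lambda$.*

*Proof.* Let $\tau$ attain $d(x,y)$, and put $\delta_j=\mathbb E_uD(\Phi_j[x](u),\Phi_j[y](u+\tau(u)))$. By (B.1), $\delta_0\le2\varepsilon$.

Let $v$ be the sum of independent uniform points of $[0,w_j)^2$ and $[0,r_j)^2$. By (B.5) and (B.3),
$$\delta_j\le\Lambda^3\Big(M^{-5}+\mathbb E_{u,v}D\big(\Phi_{j-1}[x](u+v),\Phi_{j-1}[y](u+v+\tau(u))\big)\Big).$$
Insert $\Phi_{j-1}[y](u+v+\tau(u+v))$ between the two arguments, and use $D(z,z'')\le2D(z,z')+2D(z',z'')$. By (B.6), the expectation is at most
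$$2\delta_{j-1}+2\,\mathbb E|\tau(u+v)-\tau(u)|_1/w_{j-1}\le2\delta_{j-1}+2(r_j+w_j)\varepsilon/w_{j-1}.$$
Since $2\Lambda^3\le\lambda^4$, we obtain $\delta_j\le\lambda^4(\delta_{j-1}+4s\lambda^2\varepsilon+M^{-5})$. Iterating gives $\delta_K\le\lambda^{4K+3}s\varepsilon+M^{-4}\le2\lambda^{-2}$. ∎

**Lemma B.4.** *If $d(x,y)\ge1/\lambda$, then $\langle\Phi_K[x],\Phi_K[y]\rangle\le2M^{-3}$.*

*Proof.* Extend the images periodically to $\mathbb Z^2$, and write $D_j(u,h)=D(\Phi_j[x](u),\Phi_j[y](u+h))$. For the square $B=u+[0,r_j)^2$, define
$$G_j(u,h)=r_j^{-2}\min_\tau\Big\{\sum_{v\in B}|x(v)-y(v+\tau(v))|^2+\sum_{v\sim v'}|\tau(v)-\tau(v')|_1\Big\}.$$
The minimum is over fields $\tau:\mathbb Z^2\to\mathbb Z^2$ equal to $h$ outside $B$, and the second sum is over lattice edges. The constant field shows that $G_j\le1$. We claim that
$$G_j(u,h)\le32j\gamma+3D_j(u,h)\qquad(0\le j<K).\tag{B.7}$$

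For $j=0$ this follows from (B.1). Let $j\ge1$, and write $r=r_j$ and $\rho=r_{j-1}$. We may assume $D_j(u,h)<1/3$. By (B.5) and (B.4), there are $a,a'\in[0,w_j)^2$ such that the patch of $x$ at $u+a$ and the patch of $y$ at $u+h+a'$ have $D<\gamma$.

Put $h'=h+a'-a$. Then $D_{j-1}(\cdot,h')$ has average less than $\gamma$ on $B+a$. Since $|B\setminus(B+a)|\le4\gamma r^2$, its average on $B$ is at most $5\gamma$. Choose a coset of $\rho\mathbb Z^2$ whose intersection with $B$ also has average at most $5\gamma$.

Consider the squares $v+[0,\rho)^2$ that lie in $B$ and have $v$ in this coset. They cover all but a fraction $2\rho/r\le\gamma$ of $B$. On each, use the field attaining $G_{j-1}(v,h')$, and use $h'$ elsewhere. Variation is subadditive, so the inductive hypothesis gives
$$G_j(u,h')\le32(j-1)\gamma+15\gamma+\gamma .$$
Changing the exterior value from $h'$ to $h$ affects $4r$ edges, each by at most $2w_j\le4\gamma r$. This adds at most $16\gamma$ and proves (B.7).

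Finally, suppose that $\langle\Phi_K[x],\Phi_K[y]\rangle>2M^{-3}$. By (B.5) and (B.4), some $h'$ satisfies $\mathbb E_vD_{K-1}(v,h')<\gamma$. Tile $[0,M)^2$ in the same way and extend the field periodically. This gives $d(x,y)\le32K\gamma\le32\lambda^{-3/2}<1/\lambda$, a contradiction. ∎

### B.3 Proof of Theorem 1(i)

Let $\vartheta$ collect the hidden weights, and consider the ball $\|\vartheta-\vartheta_0\|_F\le1$. Put $L_\ell=\ell M^{13\ell}n^{-1/2}$. We claim that on this ball, the output of layer $\ell$ at any image and position is $L_\ell$-Lipschitz in $\vartheta$, and has formal Jacobian of norm at most $L_\ell$.

Assume this for layer $\ell-1$. The preactivation of layer $\ell$ then obeys both bounds with constant
$$4M\sqrt nL_{\ell-1}+1\le M^{39K-11}\le\tfrac12\sqrt nM^{-11}.$$
By Lemma B.2, its normalizing denominator stays above $\frac12\sqrt nM^{-11}$. By (B.2), normalization multiplies the constant by at most $4M^{11}n^{-1/2}$. The result is at most $L_\ell$, which proves the claim. In particular, $L_{3K}\le M^{-10}$.

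Let $F_k$ be the matrix whose rows are $\Phi_K[x_\pm]$ at step $k$, and let $\zeta_k\in\mathbb R^2$ be the vector of training errors. Then
$$\omega_{k+1}=\omega_k-F_k^\top\zeta_k,\qquad\zeta_{k+1}=(I-F_kF_k^\top)\zeta_k+(F_{k+1}-F_k)\omega_{k+1}.$$
We show by induction that $\vartheta_k$ stays in the ball, $\|\omega_k\|_2\le2$ and $\|\zeta_k\|_2\le\sqrt2M^{-2k}$.

- We have $\|\omega_1\|_2\le\sqrt2$, and later increments have norm at most $\sqrt2\|\zeta_k\|_2$. Hence $\|\omega_{k+1}\|_2\le2$.
- We have $\|\vartheta_{k+1}-\vartheta_k\|_F\le3M^{-10}\|\zeta_k\|_2$. These increments sum to less than one.
- The rows of $F_k$ are unit vectors, so Lemma B.4 gives $\|I-F_kF_k^\top\|\le3M^{-3}$. The last term in the error update has norm at most $9M^{-20}\|\zeta_k\|_2$. Hence $\|\zeta_{k+1}\|_2\le M^{-2}\|\zeta_k\|_2$.

For $x\in\mathcal M_\pm$ and $k\ge1$, comparison with $x_\pm$ through Lemma B.3 now gives
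$$|f_{\theta_k}(x)\mp1|\le\|\zeta_k\|_2+2\big(2/\lambda+2M^{-10}\big)\le5/\lambda.\qquad∎$$

## C Beyond the Kernel Regime

### C.1 Proof of Theorem 2(i)

We use a deformable pyramid of the kind introduced by Kim et al. (2013) and Revaud et al. (2016). Its weights $W:\Omega\to\mathbb R^2$ form $M^2$ filters of size $1\times1$. It has one channel for each dyadic square $Q\subseteq[0,M)^2$, with corner $q_Q$ and side $s_Q$. Set
$$S_{\{q\}}(u)=\langle W(q),\Phi_0[x](u)\rangle,\qquad
S_Q(u)=\frac14\sum_{Q'}\max_{|a|_1\le2s_Q}\Big\{S_{Q'}(u+q_{Q'}-q_Q+a)-\frac{|a|_1}{s_Q}\Big\},$$
where $Q'$ runs over the four children of $Q$. Let $F_W(x)=\max_uS_{[0,M)^2}(u)$.

After a fixed translation, level $i$ fits in the module of block $i+O(1)$, with identity mixing layers of window one. The final maximum is a global pooling layer. The network has two copies of the pyramid and predicts $f=F_{W^+}-F_{W^-}$.

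**Lemma C.1.** *If $W=\Phi_0[y]$, then $d(y,x)/8\le1-F_W(x)\le d(y,x)\log_2M$.*

*Proof.* All scores lie in $[-1,1]$, so the constraints $|a|_1\le2s_Q$ can be dropped. Unrolling the recursion gives
$$1-F_W(x)=\min_{(h_Q)}\Big\{\mathbb E_qD\big(\Phi_0[y](q),\Phi_0[x](q+h_{\{q\}})\big)+\sum_{Q'}\frac{|Q'|}{M^2}\frac{|h_{Q'}-h_Q|_1}{s_Q}\Big\},$$
where $h_Q\in\mathbb Z^2$ and $Q$ denotes the parent of $Q'$.

The field $q\mapsto h_{\{q\}}$ is a constant plus $\sum_{Q'}(h_{Q'}-h_Q)\mathbf 1_{Q'}$. Its total variation is at most eight times the penalty above. With (B.1), this proves the lower bound.

Conversely, let $\tau$ attain $d(y,x)$, and let $h_Q$ be its value at an independent uniform pixel of $Q$. Join two independent uniform pixels of $Q$ by a horizontal and then a vertical path. Their values of $\tau$ differ in expectation by at most $s_Q$ times the variation of $\tau$ per pixel of $Q$. Each of the $\log_2M$ levels therefore contributes at most $\mathrm{TV}(\tau)$ to the expected penalty. With (B.1), this proves the upper bound. ∎

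Initialize the weights as i.i.d. $\mathcal N(0,M^{-4})$. With probability at least $1-e^{-M}$, every filter has norm at most $1/(4M)$. Any $a\ne0$ costs at least $1/M$, so every inner maximum is attained at $a=0$. The formal gradient of $F_W(x)$ in $W(q)$ is then $M^{-2}\Phi_0[x](q+u^*)$, where $u^*$ is the selected maximizer of the global pooling.

Take one step of size $M^2$ on the loss
$$\tfrac12\sum_{s,s'\in\{\pm\}}\big(F_{W^s}(x_{s'})-\mathbf 1_{s=s'}\big)^2.$$
Afterwards each filter of $W^s$ is within $3/(4M)$ of the corresponding vector of $\Phi_0[y_s]$, where $y_s$ is a translate of $x_s$. Translation does not change $d$, and $F_W$ is $1$-Lipschitz in $\max_q\|W(q)\|_2$. On both classes, Lemma C.1 gives
$$f_\star f\ge\Delta/8-\varepsilon\log_2M-2/M\ge\Delta/20.\qquad∎$$

### C.2 Proof of Theorem 2(ii)

**Parameters.** Let $J$ be the power of two in $[\lambda^2,2\lambda^2)$. Put $P=4J^2$ and $S=P^4$, and let $T$ be the power of two in $[S\lambda^5,2S\lambda^5)$. Set
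$$H=\lfloor\lambda/(2\log(TJ))\rfloor\asymp\lambda/\log\lambda,\qquad B=M/(TJ)^H\ge\sqrt M,\qquad\eta=10^{-3}.$$

Consider the $J$-ary tree of height $H$. Give each node $v$ a prime $p_v\le P$ so that a node and its children have distinct primes. This is possible by using half of the first $2J$ primes at even depths and the other half at odd depths. Let $\mathcal G=\prod_v\mathbb Z/p_v$, and let $e\in\mathcal G$ be the unit vector at the root.

**Images.** Write the horizontal coordinate in mixed radix as $(t_1,i_1,\dots,t_H,i_H,z)$, with $t_j<T$, $i_j<J$ and $z<B$. Let $v_j=(i_1,\dots,i_j)$, so that $v_0$ is the root. Fixing $(t_1,i_1,\dots,t_j)$ defines a *level-$j$ segment*, an interval whose length we call $\rho_j$. Fixing all digits but $z$ defines a *cell*.

For $g\in\mathcal G$, give each cell the letter
$$\Big(v_H,\ \big(g_{v_j}+t_j+t_{j+1}\bmod p_{v_j}\big)_{j=0}^H\Big),\qquad t_0=t_{H+1}=0.$$
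There are at most $M$ letters. Assign each a binary codeword of length $B$. Let $x_g$ be the vertically constant image that shows these codewords in the cells.

We choose the code to have the following property. Take any letter, any three letters different from it, and any map $\phi:[0,B)\to[0,3B)$ with $\sum_z|\phi(z+1)-\phi(z)-1|\le\eta B$. Then the first codeword differs in more than $B/4$ places from the concatenation of the other three, read along $\phi$.

For independent uniform codewords, each such condition fails with probability at most $e^{-B/8}$. The number of conditions is at most
$$M^4\cdot3B\cdot\eta^{-\eta B}\Big(\frac{1+\eta}{1-\eta}\Big)^B\le3BM^4e^{B/100}.$$
So a suitable code exists.

**Classes.** At each internal node $v$, independently draw $s_v=\sum_{m=1}^{P^2}U_m\in[0,S]$, where the $U_m$ are independent and uniform on $\{0,\dots,m-1\}$. Then $\mathbb E\,\mathrm e(\alpha s_v)=0$ for every nonintegral rational $\alpha$ with denominator at most $P^2$.

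Put $h_v=s_v+s_{\mathrm{parent}(v)}$, reading undefined terms as zero. Next, repeat the following independently $\lfloor\lambda^{-4}J^H\rfloor$ times: choose a uniform leaf, and add a uniform residue to its coordinate of $h$. Call the chosen leaves *noisy*. Define
$$\mathcal M_+=\{x_{g+e+h}\},\qquad\mathcal M_-=\{x_{g+h}\},$$
where $h$ ranges over the support of this distribution.

**Lemma C.2.** *For every $g$, these classes form a $(\lambda^{-3},\eta/2)$-instance.*

*Proof.* Let $h,h'$ have shifts $s,s'$. Within a class, use the field $\tau=\sum_j(s-s')_{v_{j-1}}\rho_je_1$. It adds $(s-s')_{v_{j-1}}$ to the digit $t_j$. It matches the images exactly unless a digit leaves $[0,T)$ or the leaf is noisy in $h$ or $h'$. The mismatched fraction is at most $HS/T+2\lambda^{-4}$, and $\mathrm{TV}(\tau)\le2HS/T$. The total is at most $\lambda^{-3}$.

Suppose now that two images from opposite classes admit a field of energy less than $\eta/2$. Restrict to a pixel row with no larger energy, and to the horizontal component of the field. Call a segment or cell *bad* if its mismatches plus its internal variation exceed $\eta$ times its length. Maximal bad intervals are disjoint, so they cover less than half of the row.

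Consider a cell that lies in no bad interval and whose leaf is not noisy. Its image lies in three consecutive cells. By the code property, it meets a cell with the same letter. That cell has the same digits $i_j$. Call its other digits $t_j'$, and put
$$a_j=(t_j+s_{v_{j-1}})-(t_j'+s'_{v_{j-1}}),\qquad a_{H+1}=0.$$
Equality of the letters gives
$$a_1\equiv\pm1\pmod{p_{v_0}},\qquad a_j+a_{j+1}\equiv0\pmod{p_{v_j}}\quad(1\le j\le H).$$
Thus $a_1\ne0$. If $j$ is the last index with $a_j\ne0$, then $p_{v_j}$ divides $a_j$.

The image of a level-$j$ segment that is not bad meets at most three level-$j$ segments. So within it, $a_j$ takes at most three values. Each nonzero value has absolute value at most $2T$, and hence at most $\log_2(2T)$ prime factors. This leaves at most $3\log_2(2T)$ possible digits $i_j$.

The cells under consideration therefore make up a fraction at most $3H\log_2(2T)/J=O(1/\lambda)$ of all cells. But they make up at least $1/2-2\lambda^{-4}$, a contradiction. ∎

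**The margin.** Let $F(g)=\mathbb E_h\Phi(x_{g+h})$. Consider a character $\xi=(\xi_v)$ of $\mathcal G$ that is nontrivial on $e$, and call $v$ *active* if $\xi_v\ne0$. The root is active.

Suppose some active internal node $v$ has at most one active child. Then $s_v$ enters the character with frequency $\xi_v/p_v+\sum_{v'}\xi_{v'}/p_{v'}$, summed over the children $v'$ of $v$. This is a nonintegral rational with denominator at most $P^2$, so the character has mean zero under $h$.

Otherwise there are at least $2^H$ active leaves. The noise then bounds the mean of the character in absolute value by
$$(1-2^H/J^H)^{\lfloor\lambda^{-4}J^H\rfloor}\le\delta:=\exp(-2^{H-1}\lambda^{-4}).$$

Parseval's identity now gives $\mathbb E_g\|F(g+e)-F(g)\|^2\le4\delta^2$ for uniform $g$. Choose $g$ with $\|F(g+e)-F(g)\|\le2\delta$. Averaging the margin condition over the two classes gives
$$1\le\langle\omega,F(g+e)-F(g)\rangle\le2\delta\|\omega\|.$$
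Since $H\asymp\lambda/\log\lambda$, it follows that $\|\omega\|\ge\exp(M^{c/\log\log M})$. ∎
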